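\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}

\begin{document}
\title{Tight Bounds for Solving Sudoku\\ by Deduction and Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We show that, for infinitely many $n$, there are uniquely solvable $n\times n$ Sudoku puzzles in which proving the value of any blank cell requires size $2^{\Omega(n^2)}$ in resolution, polynomial calculus, and sums of squares. We also construct uniquely solvable puzzles on which exhaustive backtracking visits $2^{\Omega(n^2\log n)}$ nodes, even if each node may apply Nishio deduction to a small constant fraction of all digits at once. Both bounds are unconditional, and optimal up to the constant factor in the exponent.
\end{abstract}

\section{Introduction}

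A Sudoku puzzle is an $n\times n$ grid in which some cells hold digits from $1$ to $n$. The other cells are to be filled so that no digit repeats within a row, a column, or one of the $\sqrt n\times\sqrt n$ blocks. The puzzle is \emph{proper} if there is exactly one way to do this. People who solve proper puzzles usually write down a digit only when they have a reason for it, and they have collected many rules that supply such reasons~\cite{Ber}. One of the stronger rules, \emph{Nishio}, discards a position for a digit when it cannot be extended to a placement of all $n$ copies of that digit. Many computer methods also work by finding reasons, among them constraint propagation~\cite{Sim}, satisfiability solving~\cite{LO}, and Gr\"obner bases~\cite{ALT}.

Eppstein~\cite{Epp} showed that Nishio, previously implemented by listing $2^{\Theta(n\log n)}$ placements, can be carried out in time $o(2^n)$. For whole puzzles, listing the possibilities takes time $2^{O(n^2\log n)}$ and dynamic programming takes time $2^{O(n^2)}$~\cite{Epp,EZ}, and he asked whether $2^{o(n^2)}$ is possible. For unrestricted algorithms, a positive answer follows from recent preprints that refute the Exponential Time Hypothesis~\cite{Cla,Ope} and extend the refutation to set cover with sets of bounded size~\cite{KKN}: a puzzle asks for a cover of at most $4n^2$ elements by sets of size four. This leaves the question open for the methods by which puzzles are actually solved. The usual hardness proof for Sudoku~\cite{YS}, which builds on those for Latin squares and triangle decompositions~\cite{Col,Hol}, cannot settle it, because its puzzles have at most $n$ blank cells.

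Our main result is that, for the standard systems of deduction, the answer is no. We construct proper puzzles in which not even one cell can be justified by a proof of size $2^{o(n^2)}$ in resolution, in polynomial calculus over any field, or in sums of squares. These systems model, respectively, clause-learning solvers~\cite{BKS}, Gr\"obner basis computations, and the linear and semidefinite programming hierarchies. Nor can any cell be filled by repeated use of rules that examine $\varepsilon n^2$ constraints at a time, such as Nishio on $\varepsilon n$ digits together, for a constant $\varepsilon>0$. Our second result is that a solver that backtracks without remembering its earlier failures does worse still: on another family of proper puzzles it needs $2^{\Omega(n^2\log n)}$ nodes, even with free use of all these rules. Matching upper bounds hold for every proper puzzle. The lower bounds measure the cost of justifying a digit or of completing a search; they do not prevent a solver from making lucky guesses.

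The difficulty is one of density. We need $\Omega(n^2)$ interacting gadgets, and they must share only $n$ rows, columns, and digits. Already for Latin squares, the theorem of Ruzsa and Szemer\'edi~\cite{RS} implies that a solvable puzzle with this many blank cells has $\Omega(n^3)$ candidates, so almost all candidates will be accidents of the packing. We accept these accidents and prove that no solution uses them. Rows, columns, and digits become lines in the plane, each candidate becomes a triangle, and the triangles of any solution have total area zero. Like Behrend's construction~\cite{Beh}, this is a convexity argument, but it is applied to a whole solution and so loses only a constant factor in density. It allows gadgets to be connected along area-preserving shears, and shears are enough to build the expanders of Margulis, Gabber, and Galil~\cite{Mar,GG}.

\section{Deduction}

It will help to allow irregular grids. A \emph{board} consists of finite sets of rows, columns, and digits, which we call its \emph{vertices}, with the rows partitioned into \emph{bands} and the columns into \emph{stacks}. A block is a band together with a stack. An \emph{entry} $(r,c,d)$ puts digit $d$ in row $r$ and column $c$. It \emph{meets} four \emph{requirements}: the three \emph{pairs} $(r,c)$, $(r,d)$, $(c,d)$, and the combination of its block with $d$. Two distinct entries \emph{conflict} if they meet a common requirement, and a \emph{partial grid} is a set of entries without conflicts.

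A \emph{problem} is a board on which some requirements are designated as \emph{open}. Its \emph{candidates} are the entries that meet only open requirements, and a \emph{solution} is a set of candidates that meets each open requirement once. More generally, an \emph{$m$-fold solution} gives the candidates nonnegative integer weights that add to $m$ at each open requirement. A puzzle is the problem whose open requirements are those not met by its clues.

\begin{definition}
Let $S$ be the set of candidates that a solver has not yet discarded. A \emph{$k$-local elimination} chooses a set $X$ of at most $k$ open requirements, and deletes a candidate $e$ such that no partial grid $T$ with $e\in T\subseteq S$ meets all of $X$.
\end{definition}

Nishio is $n$-local: let $X$ consist of the open row--digit pairs of one digit. Its extension to $j$ digits, which looks for $j$ disjoint placements, is $jn$-local. Matching arguments within a row, column, or block are $n$-local, and $n^2$-local eliminations solve every proper puzzle.

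The \emph{formula} of a problem has a Boolean variable $\xi_e$ for each candidate. It has a clause for each open requirement, saying that some candidate meets it, and a clause $\lnot\xi_e\vee\lnot\xi_f$ for each conflict. A \emph{proof} of an entry $e$ is a refutation of this formula together with $\lnot\xi_e$. In resolution, the size of a refutation is its number of clauses, and we use the word \emph{degree} for the length of its longest clause. In polynomial calculus and sums of squares, variables take the values $0$ and $1$, and size is the number of monomials. We allow these two systems to use the equations saying that the variables at each open requirement sum to one. We also allow separate variables for negated literals, with which both systems simulate resolution with polynomial overhead~\cite{ABRW,ALN}.

The upper bound is dynamic programming written as a proof, in the manner of the known proofs of the pigeonhole principle~\cite{BP}.

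\begin{theorem}\label{thm:upper}
Every entry in the solution of a proper $n\times n$ puzzle has a resolution proof of size $2^{4n^2}n^{O(1)}$.
\end{theorem}

\begin{proof}
Identify each candidate with its four requirements. Call a set $X$ of open requirements \emph{bad} if it is not a disjoint union of candidates, and let $C_X$ be the disjunction of the candidates that lie partly inside and partly outside $X$. We derive a subclause of $C_X$ for every bad $X$, in order of size. Choose $u\in X$. For each candidate $e$ with $u\in e\subseteq X$, the set $X\setminus e$ is bad. Resolving away the candidates that conflict with $e$ turns $C_{X\setminus e}$ into a subclause of $C_X\vee\lnot\xi_e$. These clauses and the clause for $u$ give a subclause of $C_X$ in polynomially many steps.

If $e$ is not in the solution, its complement is bad, and the same step derives $\lnot\xi_e$. The clause for each cell then gives its correct entry.
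\end{proof}

For the lower bound we use three standard facts, each valid in all three systems. Call a formula \emph{bounded} if each of its constraints involves $O(1)$ variables.
\begin{description}
\item[(F1)] A bounded formula with $v$ variables and a refutation of size $s$ has a refutation of degree $O(1+\sqrt{v\log s})$~\cite{BW,IPS,AH}.
\item[(F2)] Fixing variables increases neither size nor degree. Suppose that $\Phi$ and $\Psi$ are bounded, and that replacing each variable of $\Phi$ by a function of $O(1)$ variables of $\Psi$ makes each constraint of $\Phi$ a consequence of $O(1)$ constraints of $\Psi$. Then a refutation of $\Phi$ of degree $D$ gives one of $\Psi$ of degree $O(D+1)$; see, e.g.,~\cite{AO}.
\item[(F3)] Orient an $N$-vertex graph whose degree is bounded and whose edge expansion is bounded away from zero. Its \emph{Tseitin formula} modulo a fixed prime $m$ asks for a residue on each edge, with the net outflows of the vertices equal to prescribed residues whose sum is nonzero. Refuting it takes degree $\Omega(N)$ in polynomial calculus over any field of characteristic other than $m$~\cite{BGIP}, and, when $m=2$, in resolution~\cite{BW} and sums of squares~\cite{Gri}.
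\end{description}

\section{Gadgets}

We first build problems without economizing on vertices. As in Holyer's reduction~\cite{Hol}, gadgets will communicate by sharing the requirements of an entry.

A \emph{hole} consists of one entry, with its four requirements open.

A \emph{switch} has two rows $r,r'$ in one band, columns $c_i$ in distinct stacks, and digits $d_i$, with $i$ taken modulo some number greater than one. Its \emph{off} entries are $(r,c_i,d_i)$ and $(r',c_i,d_{i+1})$, and its \emph{on} entries are $(r,c_i,d_{i+1})$ and $(r',c_i,d_i)$. Both sets meet the same requirements, which we open. There are no other candidates. Each open pair joins one on entry to one off entry, and these joins connect all the entries. Thus in an $m$-fold solution the on entries have a common weight $t$, and the off entries have weight $m-t$.

A \emph{box} has rows, columns, and digits numbered $0,\dots,D$, with its rows in one band, its columns in distinct stacks, and all requirements open. Its solutions are the Latin squares of order $D+1$. Its \emph{ports} are the entries $a_j=(j,j,0)$ for $1\le j\le D$, and its \emph{trigger} is $\tau=(0,0,1)$. The \emph{resting square} $d\equiv c-r\pmod{D+1}$ contains every port and not the trigger. Exchanging columns $0$ and $j$, and then digits $1$ and $j$, gives the \emph{$j$th square}, which contains the trigger and every port except $a_j$. Every $m$-fold solution $w$ of a box satisfies
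\begin{equation}\label{eq:box}
w(\tau)\le m-w(0,0,0)=\sum_{j=1}^D w(0,j,0)\le\sum_{j=1}^D\bigl(m-w(a_j)\bigr).
\end{equation}

A \emph{wire} may be attached to a problem, leading from any entry $e_0$ of its board to any entry $e_4$. It has three \emph{relays} $e_1,e_2,e_3$, each on three new vertices, and it uses one new band and one new stack. Write $e_i=(r_i,c_i,d_i)$ and let $b_i$ be the block of $e_i$. We put $r_1$ in the band of $r_0$, both $c_1$ and $c_2$ in the new stack, both $r_2$ and $r_3$ in the new band, and $c_3$ in the stack of $c_4$. We open the requirements of the relays, and also
$$(r_i,c_j),\quad(r_i,d_j),\quad(c_i,d_j),\quad(b_i,d_j)\qquad\text{whenever }|i-j|=1.$$
These are the requirements of the wire. They are distinct, and each involves a new vertex, band, or stack.

The wire has four \emph{links}, one for each two consecutive indices $i,j$. Since $e_i$ and $e_j$ share a band or a stack, the three entries
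$$(r_i,c_j,d_j),\quad(r_j,c_i,d_j),\quad(r_j,c_j,d_i)$$
meet exactly the eight requirements displayed above for their link and the four requirements of $e_j$. We call them \emph{forward} entries if $j=i+1$, and \emph{backward} entries if $j=i-1$. So the twelve backward entries meet the requirements of the wire and of its first end $e_0$, while the twelve forward entries meet those of the wire and of its second end $e_4$.

\begin{lemma}\label{lem:wire}
Attach wires to a problem, with wire $j$ leading from $f_j$ to $f'_j$. Every new candidate is a relay, a forward entry, or a backward entry. For each $m$-fold solution $w$ of the new problem, there are integers $\alpha_j,\beta_j\ge0$ with $\alpha_j+\beta_j\ge m$ such that
$$\hat w=w|_{\mathrm{old}}+\sum_j(\alpha_jf_j+\beta_jf'_j)$$
is an $m$-fold solution of the old problem. If $\beta_j=0$, then $\alpha_j=m$, the backward entries of wire $j$ have weight $m$, and its relays and forward entries have weight zero.
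\end{lemma}

\begin{proof}
A candidate on three old vertices meets only old requirements. A vertex of relay $e_i$ forms open pairs only with vertices of $e_{i-1}$, $e_i$, and $e_{i+1}$, and no open pair joins $e_{i-1}$ to $e_{i+1}$. This proves the first claim.

The six pairs of a link join its forward and backward entries in an alternating six-cycle. So, between $e_{i-1}$ and $e_i$, the forward entries have a common weight $s_i$ and the backward entries have weight $m-s_i$. The cell of relay $e_i$ gives $s_i+w(e_i)+(m-s_{i+1})=m$, and hence $s_1\le s_2\le s_3\le s_4$. The wire meets each requirement of its first end $\alpha=m-s_1$ times, and each requirement of its second end $\beta=s_4$ times. The remaining claims follow.
\end{proof}

We assemble these gadgets into a \emph{cluster} in two stages. Start with disjoint boxes, switches, and holes, and give each port a \emph{target}, a candidate of one of the switches or holes. For each port make a \emph{ghost} of its target: an entry with its own vertices, band, and stack, none of whose requirements are open. Attach a wire from the port to the ghost. The result is the \emph{core}. It has a solution $R$, consisting of the resting squares without their ports, the off entries, the hole entries, and the backward entries.

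Next add a \emph{lock}. This is one more switch, with a wire from each entry of $R$ to one of its on entries, and a wire from one of its off entries to each trigger. The switch is large enough for these wires to use distinct entries of it. The \emph{gadget entries} of the cluster are the candidates of its boxes, switches, and holes, and the relays and forward and backward entries of its wires.

To form a \emph{network}, choose a set $V$ of \emph{positions} and, for each port, a partial injection $g$ from $V$ to $V$. Place a copy of the cluster at each position. Whenever $g(p)$ is defined, identify the ghost at $p$, including its band and stack, with its target at $g(p)$. The same network results from first attaching all core wires to their final ends and then attaching all lock wires, so Lemma~\ref{lem:wire} applies to both stages. Each open requirement of the network is an open requirement of the cluster at a unique position. The \emph{template} is the network with a single position and with every $g$ defined.

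Two partial grids in a network will be important.
\begin{itemize}
\item $P$ consists of the backward entries of the lock wires, and the off entries of the lock switches that are not ends of wires. It is a solution of the network.
\item $B$ consists of the forward entries of the lock wires, and the on entries of the lock switches that are not ends of wires. It meets the requirements of the locks and of the triggers.
\end{itemize}
The requirements left open by $B$ form the \emph{residual problem}. Our plan is to make $P$ the only solution while making $B$ hard to rule out. Note that $P$ contains no entry of $B$ and no candidate of the residual problem.

For port $j$ of a box, define the \emph{choice} of that port to consist of the $j$th square without its trigger and ports, the forward entries of wire $j$, and the backward entries of the other wires of the box. A choice meets, once each, the residual requirements of the box and its wires and the requirements of the second end of wire~$j$.

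\begin{lemma}\label{lem:lock}
\emph{(a)} Let $w$ be an $m$-fold solution of a network. Obtain $\hat w$ by applying Lemma~\ref{lem:wire} to the lock wires, and let $t_p$ be the weight in $\hat w$ of the on entries of the lock switch at $p$. At position $p$, the weight $\hat w$ is at least $m-t_p$ on each entry of $R$ and at least $t_p$ on each trigger. If every $t_p$ is zero, then $w=mP$.

\emph{(b)} Let $w'$ be an $m$-fold solution of the union of the cores, and apply Lemma~\ref{lem:wire} to the core wires. Each box satisfies $w'(\tau)\le\sum_j\beta_j$, where the sum is over its wires.
\end{lemma}

\begin{proof}
(a) A wire from an entry of $R$ has $\beta\le t_p$, so $\alpha\ge m-t_p$. A wire to a trigger has $\alpha\le m-t_p$, so $\beta\ge t_p$. If every $t_p$ is zero, the copies of $R$ already meet each core requirement $m$ times, and so the triggers have weight zero. Then every lock wire has $\beta=0$, and Lemma~\ref{lem:wire} gives $w=mP$.

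(b) By~\eqref{eq:box}, $w'(\tau)\le\hat w'(\tau)\le\sum_j(m-\alpha_j)\le\sum_j\beta_j$.
\end{proof}

\section{Folding}

We now fit a network with $q^4$ positions into a Sudoku grid with $O(q^4)$ cells. The template has constant size, so we can afford to embed it wastefully.

\begin{lemma}\label{lem:embed}
Every partial grid embeds in a filled $K^2\times K^2$ Sudoku grid for some $K$, by a map that is injective on vertices, bands, and stacks.
\end{lemma}

\begin{proof}
Work in the vector space over $\mathbb{F}_2$ whose basis consists of the vertices, bands, and stacks of the given board. Form a grid with a row $(b,r)$ in band $b$ and a column $(s,c)$ in stack $s$ for all vectors $b,r,s,c$. Putting the digit $(r+s,b+c)$ in cell $(b,r,s,c)$ fills this grid correctly. Send a given row $r$ of band $b$ to $(b,r)$, a given column $c$ of stack $s$ to $(s,c)$, and a given digit $d$ to $(d,d)$.

For a given entry $(r,c,d)$, the sixteen cells
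$$\{b,c+d\}\times\{r,s+d\}\times\{s,r+d\}\times\{c,b+d\}$$
form a $4\times4$ Sudoku grid on the digits $\{r+s,d\}\times\{b+c,d\}$. Exchanging $(r+s,b+c)$ with $(d,d)$ in these cells creates the desired entry. From the second and fourth coordinates of any of the sixteen cells we can read off a requirement of the entry: $(r,c)$, $(r,d)$, $(c,d)$, or its block and digit. So the cells used for distinct entries are disjoint, and all the exchanges can be made together.
\end{proof}

From now on, let $A=\{0,\dots,q-1\}^2$ and $V=A\times A$. We write positions as $p=(p_1,p_2)$, and use only maps of the form $g(p)=(g_1(p_1),g_2(p_2))$. A \emph{labeling} gives each vertex $v$ of the cluster two functions $\ell^1_v,\ell^2_v$ from $A$ to a common set of $O(q)$ labels, subject to three conditions.
\begin{description}
\item[(L1)] Rows in the same band have the same function $\ell^2$, and columns in the same stack have the same function $\ell^1$.
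\item[(L2)] If $v$ is a vertex of a ghost and $\bar v$ is the corresponding vertex of its target, then $\ell^i_v(p_i)=\ell^i_{\bar v}(g_i(p_i))$ whenever $g(p)$ is defined.
\item[(L3)] If $u$ and $v$ are distinct vertices of a gadget entry, then the map $(\ell^i_u,\ell^i_v)$ is injective for $i=1,2$.
\end{description}
To \emph{fold} the network, send vertex $v$ at position $p$ to $(\bar v,\ell^1_v(p_1),\ell^2_v(p_2))$, where $\bar v$ is the corresponding vertex of the template. The band of a folded row is given by its template band and its second label. The stack of a folded column is given by its template stack and its first label. By (L1) and (L2), folding is well defined and respects bands and stacks. We say that a labeled object lies \emph{above} the template object obtained by forgetting its labels.

\begin{lemma}\label{lem:fold}
Folding is injective on open requirements. There is a constant $K$, depending only on the cluster, such that for every $Q$ at least twice the number of labels, the folded open requirements are exactly the open requirements of a $(KQ)^2\times(KQ)^2$ Sudoku puzzle.
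\end{lemma}

\begin{proof}
A folded requirement determines the template requirement below it, and hence the cluster requirement from which it came. For a pair, (L3) recovers the position. For a block and digit, (L3) recovers $p_1$ from the stack and digit, and $p_2$ from the band and digit.

Embed the template's copy of $P$ in a filled grid $G$ by Lemma~\ref{lem:embed}. For each entry $e$ of this copy, the triples of first labels of $e$, taken over all points of $A$, form a partial Latin square $X_e$ by (L3). The second labels likewise form $Y_e$. Evans proved that a partial Latin square extends to a Latin square of any order at least twice its own~\cite{Eva}, so we may extend both to order $Q$. For the other entries of $G$, choose $X_e$ and $Y_e$ to be arbitrary Latin squares of order $Q$. Now take all entries
$$\bigl((r,x,x'),(c,y,y'),(d,z,z')\bigr)$$
with $e=(r,c,d)\in G$, $(x,y,z)\in X_e$, and $(x',y',z')\in Y_e$. Any requirement specifies $e$ and two coordinates in each of the two Latin squares, so it is met exactly once. This filled grid contains the folded copy of $P$, and erasing that copy gives the puzzle.
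\end{proof}

We keep the names $P$ and $B$ for their folded images. Folding creates many new candidates, and in each application we will have to show that it creates no new solutions.

Both of our labelings come from \emph{frames}. A frame is a map $\gamma$ from $A$ into the plane. If $\gamma(a)=(x,y)$, then a row, column, or digit with frame $\gamma$ has label $x$, $y$, or $x+y$ respectively at $a$. Each vertex gets two frames, one for each of its labels. The vertices of boxes, switches, and holes get two identity frames, and the vertices of a ghost get $(g_1,g_2)$, where $g_1$ and $g_2$ will be given by formulas valid on all of $A$. For each wire we will specify two \emph{middle frames} $h_1,h_2$. If the rows of its first and second ends have frames $(\gamma_1,\gamma_2)$ and $(\gamma'_1,\gamma'_2)$, then the rows of its three relays get
\begin{equation}\label{eq:frames}
(h_1,\gamma_2),\qquad(h_1,h_2),\qquad(\gamma'_1,h_2),
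\end{equation}
and the same rule is used for columns and for digits. Conditions (L1) and (L2) then hold automatically.

\section{Hardness}\label{sec:hard}

Gabber and Galil~\cite{GG} proved that the four permutations of $\mathbb{Z}_q^2$ that take $(x,y)$ to $(x+y,y)$, $(x+y+1,y)$, $(x,x+y)$, and $(x,x+y+1)$ satisfy
\begin{equation}\label{eq:gg}
\sum_\sigma|\sigma(X)\setminus X|\ge\frac{2-\sqrt3}{4}\,|X|\left(1-\frac{|X|}{N}\right)
\end{equation}
for every set $X$, where $N$ is the number of points. The same inequality holds on any Cartesian power of $\mathbb{Z}_q^2$, with $\sigma$ ranging over these permutations applied to one factor at a time. This is because the variance of the indicator function of $X$ is at most the sum of its average variances along the factors.

Let $q$ be relatively prime to six, and let $\sigma$ range over the eight permutations of $V=A\times A$ obtained in this way. We define a bounded formula $\Psi$. At each position $p$ it has two bits $u(p)$ and $s(p)$ and eight two-bit numbers $f_\sigma(p)$. Its clauses at $p$, which follow the same pattern for every $p$, say that $u(\sigma p)=1$ and $s(\sigma p)=s(p)$ for all $\sigma$, and that
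$$\sum_\sigma\bigl(f_\sigma(\sigma p)-f_\sigma(p)\bigr)\equiv1\pmod{2+s(p)}.$$
By~\eqref{eq:gg}, the arcs $p\to\sigma p$ form a strongly connected expander. A satisfying assignment would make $s$ constant, and summing over $p$ would make $q^4$ divisible by two or three. So $\Psi$ is unsatisfiable. The two constant values of $s$ give the Tseitin formulas modulo two and three, with $f_\sigma(\sigma p)$ as the residue on the arc $p\to\sigma p$. By (F2) and (F3), refuting $\Psi$ takes degree $\Omega(q^4)$ in all three systems, over every field in the case of polynomial calculus.

The cluster has a switch for each bit stored at a position and a box for each clause of the pattern. A literal that refers to its own position gets one port, with $g$ the identity. For a literal that refers to $\sigma p$, observe that reduction modulo $q$ subtracts either $0$ or $q$ from one coordinate. So there are two affine maps such that, for each $p\in V$, one of them takes $p$ to $\sigma p$ and the other takes $p$ outside $V$. We give the literal a port for each map, regarding $g(p)$ as undefined when it falls outside $V$. The target of a port is an on entry of the appropriate switch if its literal is positive, and an off entry if it is negative. Different ports get different targets. This cluster does not depend on~$q$.

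\begin{lemma}\label{lem:network}
$P$ is the only solution of this network.
\end{lemma}

\begin{proof}
Given a solution, apply Lemma~\ref{lem:wire} to the lock wires and then to the core wires. Each core switch is now on or off, which defines an assignment for $\Psi$. We use Lemma~\ref{lem:lock} with $m=1$. If $t_p=0$, all of $R$ is present at $p$, so all bits at $p$ are false. If $t_p=1$, every box at $p$ has a wire with $\beta\ge1$. The second end of this wire has positive weight, so it is a switch entry and not a leftover ghost, and its literal is true. Thus all clauses at $p$ hold.

In particular, $t_p=1$ implies $u(\sigma p)=1$ and therefore $t_{\sigma p}=1$. By connectivity it would imply that all of $\Psi$ is satisfied. So every $t_p$ is zero, and the solution is $P$.
\end{proof}

It remains to choose the middle frames. Each $g_i$ is an affine map whose linear part is $I+E$, where $E$ is zero or has a single off-diagonal one. For its core wire let $h_i=I+E/2$. A lock wire that starts at an entry of a core wire uses the middle frames of that wire, and the other lock wires use identity frames. The labels are now half-integers of magnitude $O(q)$, given by affine functions that we regard as defined on the whole plane.

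Fix $i$ and a gadget entry. By~\eqref{eq:frames}, the $i$th frames of its three vertices lie either in $\{I,h_i\}$ or in $\{h_i,g_i\}$, for a single core wire. So their linear parts are $I+\theta_rE$, $I+\theta_cE$, and $I+\theta_dE$, where the three parameters differ by at most $1/2$. The linear parts of the row, column, and digit labels are therefore
$$x+\theta_ry,\quad y,\quad x+(1+\theta_d)y\qquad\text{or}\qquad x,\quad\theta_cx+y,\quad(1+\theta_d)x+y,$$
with all parameters zero if $E=0$. In both cases:
\begin{description}
\item[$(*)$] The row and column labels form a coordinate system of determinant one, and the digit label is a constant plus a combination of them with positive coefficients.
\end{description}
This gives (L3) on the whole plane, so Lemma~\ref{lem:fold} produces a puzzle.

\begin{lemma}\label{lem:area}
This puzzle is proper.
\end{lemma}

\begin{proof}
Fix $i\in\{1,2\}$. A candidate of the puzzle lies above a candidate of the template, which by Lemma~\ref{lem:wire} comes from a gadget entry $(r,c,d)$. Its $i$th labels select a level line of each of $\ell^i_r$, $\ell^i_c$, and $\ell^i_d$. Let $z_{rc}$, $z_{cd}$, and $z_{dr}$ be the crossing points of these lines. By $(*)$, there are coordinates of determinant one in which the lines are $X=0$, $Y=0$, and $aX+bY=\delta$, with $a,b>0$. The triangle $z_{rc}z_{cd}z_{dr}$ therefore has signed area $\delta^2/(2ab)$. This is never negative, and is zero only if the lines are concurrent.

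We next write this area as a sum of costs of open pairs. For each vertex $v$ of the cluster, choose a polynomial $F_v$ on the plane whose differential agrees with $x\,dy$ along every level line of $\ell^i_v$. Such a polynomial is found by integrating along these lines. For ghosts we make a particular choice. Since $g_i$ preserves signed area, the pullback of $x\,dy$ by $g_i$ equals $x\,dy+dH$ for some polynomial $H$. We may therefore take $F_v=F_{\bar v}\circ g_i-H$ for all three vertices of the ghost, which ensures that any two of them satisfy
\begin{equation}\label{eq:ghost}
F_u-F_v=(F_{\bar u}-F_{\bar v})\circ g_i.
\end{equation}
By Green's theorem, the area of the triangle is
\begin{equation}\label{eq:area}
(F_r-F_c)(z_{rc})+(F_c-F_d)(z_{cd})+(F_d-F_r)(z_{dr}).
\end{equation}
Each open pair of the puzzle comes from a unique open pair of the cluster at a unique position $p$. According to its type, give it the cost $F_r-F_c$, $F_c-F_d$, or $F_d-F_r$, evaluated at $p_i$. Then each term of~\eqref{eq:area} is the cost of the corresponding pair of the candidate. For an open pair of the cluster, this holds because the crossing point is $p_i$. For a pair within a ghost, $g_i$ takes the crossing point to $p_i$, and it holds by~\eqref{eq:ghost}.

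A solution meets each open pair once, so all solutions have the same total area. The entries of $P$ have area zero. Hence every entry of every solution has area zero, for both values of $i$. Its labels are therefore the values of the labels of a gadget entry at a single point $p\in\mathbb{R}^2\times\mathbb{R}^2$.

This gadget entry contains an open pair of the cluster. Its image is open in the puzzle, so (L3) on the whole plane forces $p\in V$. If it also contains a pair within a ghost, the same reasoning forces $g(p)\in V$. Thus every entry of the solution is a folded candidate of the network. Since folding is injective on open requirements, these candidates solve the network, and by Lemma~\ref{lem:network} they form $P$.
\end{proof}

\begin{theorem}\label{thm:deduction}
There are constants $K$ and $\varepsilon>0$ such that, whenever $\sqrt n$ is a sufficiently large multiple of $K$, some proper $n\times n$ puzzle has the following properties.
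\begin{enumerate}
\item Every proof of the correct entry of any blank cell, in resolution, in polynomial calculus over any field, or in sums of squares, has degree $\Omega(n^2)$ and size $2^{\Omega(n^2)}$.
\item After any sequence of $\varepsilon n^2$-local eliminations, every blank cell still has an incorrect candidate.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the puzzle above, with $Q=\sqrt n/K$ and $q=\Theta(\sqrt n)$. In its formula, set the entries of $B$ to true, leave the folded candidates of the residual problem unset, and set everything else to false. This makes every entry of $P$ false, so it turns a proof of any such entry into a refutation of what remains. What remains is the formula $\Phi$ of the residual problem. It has $O(q^4)$ variables, and it is bounded, because each residual requirement has $O(1)$ candidates in the network.

We express the variables of $\Phi$ in terms of those of $\Psi$. Given an assignment for $\Psi$, let each box select its first port whose map is defined and whose literal is true, if there is one. Use the choices of the selected ports. In each switch, use the on or off entries according to the value of its bit, omitting the second ends of selected wires. Whether an entry is used depends on $O(1)$ bits. No switch entry is the end of two core wires, so each switch requirement is met exactly once. The residual requirements of a box and its wires are met exactly once whenever its clause is true. So (F2) applies, and refuting $\Phi$ takes degree $\Omega(q^4)$. By (F1) it takes size $2^{\Omega(q^4)}$. This proves the first claim.

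For the second, follow a sequence of $k$-local eliminations until it first deletes a member of $B$, if it ever does. Suppose that it deletes a residual candidate $e$ using a set $X$. Consider the $O(k)$ variables for $e$ and for the residual candidates that meet $X$. The clauses of $\Phi$ on these variables, together with the negations of those already deleted, imply $\lnot\xi_e$. Otherwise, the true entries of a counterexample, together with $B$, would form a partial grid that prevents the deletion. By induction and the completeness of resolution, $\lnot\xi_e$ has a derivation from $\Phi$ of degree $O(k)$.

In the same way, deleting a member of $B$ gives a refutation of degree $O(k)$. Deleting all incorrect candidates of a blank cell deletes either a member of $B$ or all residual candidates for a residual requirement. In both cases we obtain a refutation of $\Phi$ of degree $O(k)$, so $k=\Omega(n^2)$.
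\end{proof}

\section{Backtracking}

We model exhaustive backtracking by a finite binary tree whose nodes hold sets of candidates, starting with all candidates at the root. At a node holding $S$, the solver may perform any number of $k$-local eliminations. It may stop if $S$ has become a solution or if some open requirement has no candidate left. Otherwise it selects an entry $e\in S$ and branches. One child \emph{rejects} $e$ by deleting it, and the other \emph{accepts} $e$ by deleting everything that conflicts with it. We call this a \emph{complete $k$-local search tree}. Branching on all digits of a cell can be simulated by a sequence of these steps, so every puzzle has such a tree with $2^{O(n^2\log n)}$ nodes.

For the pigeonhole principle, backtracking is known to lose a logarithmic factor in the exponent compared with resolution~\cite{IM,DR}. The pigeonhole arguments within a row or block of a puzzle are handled by a single local elimination. We will instead spread one instance of the principle over the whole grid, and disguise it in many different ways.

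Let $q$ be a perfect square, and identify $\{0,\dots,q-1\}$ with $\mathbb{Z}_{\sqrt q}^2$. Then~\eqref{eq:gg} applies to sixteen permutations of $V$, each acting on just one of its four coordinates. Let $\Gamma$ be the list of all products of at most a constant number of them. By repeated use of~\eqref{eq:gg}, we may choose this constant so that every set $X$ of at most $q^4/8$ positions has at least $4|X|$ images under $\Gamma$.

The cluster has two boxes and one hole. Each box has a port for each $g\in\Gamma$, with the hole as its target. Set $W=2\lfloor q^4/48\rfloor$. In the network, any $j\le3W$ boxes have wires to at least $2j$ holes.

We label the cluster using identity middle frames, so that every frame permutes the two coordinates of $A$ separately. We then make two changes.
\begin{enumerate}
\item Reduce the first label of each core digit, including ghost digits, modulo $q$. Call the multiple of $q$ that was subtracted its \emph{carry}.
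\item Each lock wire has one end in the core. Append the carry of that end's digit to the first labels of the wire's three relay rows and of the two columns in its new stack.
\end{enumerate}
Conditions (L1) and (L2) are preserved. Condition (L3) holds because a row label determines the first coordinate of a point of $A$, a column label determines the second, and a digit label determines either coordinate from the other. Apply Lemma~\ref{lem:fold}.

\begin{lemma}\label{lem:proper}
This puzzle is proper.
\end{lemma}

\begin{proof}
Given a solution, count its entries above each entry of the template. The counts form an $m$-fold solution $w$ of the template, with $m=q^4$. Let $\hat w$ and $t$ be as in Lemma~\ref{lem:lock}(a). Subtracting $(m-t)R$ from the core part of $\hat w$ leaves a $t$-fold solution of the core, with weight at least $t$ on both triggers. By Lemma~\ref{lem:lock}(b), its values $\beta_j$ sum to at least $2t$. They all contribute to the weight of the hole, which is $t$. So $t=0$ and $w=mP$.

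It follows that, above each entry $e$ of the template's copy of $P$, the given solution meets the same requirements as the folded copy of $P$. Fix $e$ and $i\in\{1,2\}$. We claim that there are integer functions $\rho,\kappa,\delta$ of the $i$th row, column, and digit labels such that $\rho+\kappa=\delta$ on the copy of $e$ at every position $p$, and such that $(\rho,\kappa)$ determines $p_i$.

Let $\delta$ be the digit label, and let $\rho$ and $\kappa$ be the two coordinates of $p_i$ in the frame of the digit. These work unless the digit label has been reduced. In that case, in the notation for wires, $e$ is one of the backward entries $(r_1,c_0,d_0)$, $(r_0,c_1,d_0)$, or $(r_3,c_3,d_4)$ of a lock wire. Its row or column label includes the carry, which we subtract from $\rho$ or $\kappa$. This proves the claim.

Each term in the expansion of $(\rho+\kappa-\delta)^2$ depends on only one pair. So its sum over the entries above $e$ is the same for the given solution as for $P$, namely zero. Every such entry therefore satisfies $\rho+\kappa=\delta$, for both values of $i$. If its cell comes from position $p$ and its row--digit pair comes from position $p'$, this equation shows that $p$ and $p'$ have the same values of $\rho$ and $\kappa$. Hence $p=p'$, and the entry belongs to $P$.
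\end{proof}

The residual problem tries to fit $2q^4$ boxes into $q^4$ holes. The next lemma shows that small parts of it look consistent, in the sense that Atserias and Dalmau use to characterize resolution width~\cite{AD}. Its proof adapts a matching argument of Feldman, Friedman, and Pippenger~\cite{FFP}.

\begin{lemma}\label{lem:family}
There is a nonempty family $\mathcal H$ of partial grids of residual candidates in the network, closed under taking subsets, with the following property. If $T\in\mathcal H$ and $|T|<W$, then every residual requirement is met by an entry $e$ with $T\cup\{e\}\in\mathcal H$.
\end{lemma}

\begin{proof}
An \emph{item} is either the choice of a port, which uses a box and a hole, or the entry of a hole, which uses only that hole. Call a set of items \emph{good} if it uses nothing twice and if any set of at most $2W$ unused boxes can be matched along wires to unused holes. The empty set is good by Hall's theorem. Removing an item preserves goodness, since a released box can be matched to the hole released with it.

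We claim that a good set of fewer than $W$ items can be extended to a good set that uses any specified box or hole. Define the \emph{surplus} of a set $X$ of at most $3W$ unused boxes to be its number of unused neighboring holes, minus $|X|$. The surplus is nonnegative for $|X|\le2W$ by goodness, and positive for $|X|\ge W$ by expansion. It is also submodular. So the sets of surplus zero have fewer than $W$ members and are closed under union. Let $Z$ be the largest one, and add items that match $Z$ to its unused neighbors.

For any nonempty set $X$ of at most $2W$ remaining boxes, the new surplus of $X$ is the old surplus of $X\cup Z$, which is positive. We may therefore use any one additional hole without violating Hall's condition. If the specified box or hole is still unused, we add an item that uses it. This proves the claim.

Let $\mathcal H$ consist of all subsets of unions of good sets of items. A member with fewer than $W$ entries needs fewer than $W$ items. Each residual requirement belongs to a hole, or to a box or one of its wires, and is met by any item that uses that hole or box. The lemma now follows from the claim.
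\end{proof}

\begin{theorem}\label{thm:backtrack}
There are constants $K$ and $\varepsilon>0$ such that, whenever $\sqrt n$ is a sufficiently large multiple of $K$, there is a proper $n\times n$ puzzle for which every complete $\varepsilon n^2$-local search tree has $2^{\Omega(n^2\log n)}$ nodes.
\end{theorem}

\begin{proof}
Use the puzzle of Lemma~\ref{lem:proper} with $q=\Theta(\sqrt n)$, and consider a complete $k$-local search tree with $k\le W/2$.

The residual problem can be folded into this puzzle in many ways. Let $M=\Theta(q^4)$ be the number of core digits in the network. A \emph{mask} gives each of them a new first label in $\{0,\dots,q-1\}$, so that for each template digit and each $p_2$, the labels indexed by $p_1\in A$ form a Latin square. (Eppstein and Zhang~\cite{EZ} similarly pack independent Latin squares into a Sudoku grid.) There are at least $(q!)^{2q}/q^{q^2}\ge(q/8)^{q^2}$ Latin squares of order $q$~\cite{vLW}, and hence at least $(q/8)^M$ masks.

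Fix a core requirement that involves a digit, and fix $p_2$. As $p_1$ varies, the two first labels that occur in this requirement take each of their $q^2$ joint values once, whatever the mask. Cells are not affected by masks. So every mask $\mu$ maps the residual requirements of the network bijectively onto the same requirements of the puzzle, those left open by $B$. Let $\mathcal H_\mu$ be the resulting image of $\mathcal H$. We keep $B$ itself unchanged. For $T\in\mathcal H_\mu$, define
$$S_T=B\cup\bigl\{e\mid T\cup\{e\}\in\mathcal H_\mu\bigr\}.$$

For each mask we walk down the tree, maintaining a set $T\in\mathcal H_\mu$, initially empty, such that the current set of candidates contains $S_T$. Suppose that $|T|<W/2$. Given $e\in S_T$ and any $k$ open requirements, start from $T\cup\{e\}$, or from $T$ if $e\in B$, and apply Lemma~\ref{lem:family} at most $k$ times. Together with $B$, this gives a partial grid within $S_T$ that contains $e$ and meets those requirements. So no elimination deletes a member of $S_T$, and no requirement runs out of candidates. Nor can the current set be the solution, because it contains $B$.

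The solver must therefore branch on some entry $e$. If $e\notin S_T$, we reject it. If $e\in S_T$, we accept it, and add it to $T$ unless it belongs to $B$. The new $S_T$ is contained in the old one and has no conflict with $e$, so the invariant is maintained. Since the tree is finite, the walk reaches a node at which $|T|=W/2$, and we stop there.

This node determines $T$, which is the set of accepted entries outside $B$. For an entry of $T$, the template entry below it and its cell identify the network entry from which it came, independently of the mask. Its digit then reveals one value of the mask. Each digit of the network belongs to $O(1)$ candidates, so $T$ reveals at least $cW$ of the $M$ values, for a constant $c>0$. At most $q^{M-cW}$ masks can stop at the same node. The number of nodes is therefore at least
$$\frac{(q/8)^M}{q^{M-cW}}=\frac{q^{cW}}{8^M}=2^{\Omega(q^4\log q)},$$
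which is $2^{\Omega(n^2\log n)}$.
\end{proof}

\section{Conclusions}

For infinitely many $n$, the worst-case cost of solving a proper $n\times n$ Sudoku puzzle is $2^{\Theta(n^2\log n)}$ by exhaustive backtracking and $2^{\Theta(n^2)}$ by resolution, polynomial calculus, or sums of squares. Thus dynamic programming is optimal for these systems up to the constant in the exponent, and no $2^{o(n^2)}$-time algorithm can always justify its answers within them. Our uniqueness arguments use only rows, columns, and digits, so Theorems~\ref{thm:deduction} and~\ref{thm:backtrack} also hold for completing partial Latin squares. The constants are far too large to say anything about $9\times9$ puzzles.

Our bounds do not cover cutting planes, or the rules that some people use to discard a candidate on the grounds that it would allow a second solution. Can either kind of reasoning solve all proper puzzles in $2^{o(n^2)}$ steps?

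The proof of Lemma~\ref{lem:proper} works for fractional solutions, so linear programming solves the puzzles of Theorem~\ref{thm:backtrack}, although it does not solve those of Theorem~\ref{thm:deduction}. Is there a proper puzzle that needs $2^{\omega(n^2)}$ search nodes when a linear program is solved at every node?

Finally, we have shown that Nishio must sometimes consider a constant fraction of the digits together in order to fill a cell. How close to one can this fraction be?

\end{document}
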